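# Bounding the Capacity of Linear Ensemble Methods by Counting Their Parameters

Claude

*Autonomous unpublished manuscript*

**Running Title:** Capacity of linear ensemble methods

**Keywords:** ensemble methods, multivariate linear models, margin Natarajan dimension, linear independence

**Mathematics Subject Classification:** 68T10, 68Q32

## Abstract

The linear ensemble methods proposed by Guermeur combine $N$ classifiers over $Q \geqslant 3$ categories by means of a multivariate linear model. The main theorem on this model bounds its Natarajan dimension with margin $\gamma \in (0, \frac12]$ by $\binom{Q}{2}\frac{NQ}{4\gamma^2}$. Its proof combines the pigeonhole principle, norm estimates and a probabilistic argument. In this article, we show that none of these tools is needed. The bound is never smaller than $NQ^2$, the number of parameters, and a classical linear independence argument shows in a few lines that the dimension never exceeds this number. As a complement, we determine the dimension exactly for small margins.

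## 1 Introduction

The capacity of a class of linear functions can be bounded in two ways. The first one involves norms and a margin. It was developed for the fat-shattering dimension by Gurvits [8] and by Bartlett and Shawe-Taylor [2], and it remains valid in infinite dimension. The second one counts parameters: a linear relation between the points of a set rules out one pattern of signs. This argument can be found in the work of Dudley [4], and its version with thresholds gives the standard bound on the pseudo-dimension of a vector space (see Chapter 11 in [1]).

Both approaches have been extended to multi-category classification. Guermeur applied the first one to multi-class support vector machines (M-SVMs) [5], and then to the multivariate linear model (MLM) on which his linear ensemble methods are based [6]. An earlier capacity study of linear regression on classifier outputs is [7]. The main result of [6], its Theorem 1, is an upper bound on the margin Natarajan dimension of the MLM. We know of no proof of it other than the original one. Following the second approach, Daniely and Shalev-Shwartz [3] bounded the ordinary Natarajan dimension [10] of linear predictors by their number of parameters, using the difference between the scores of the two categories attached to each point. Liu and Li [9, Lemma 1] state this argument as the linear independence of these differences. These two works are the closest to ours. They deal with decision rules, and so do not cover the real thresholds that the margin dimension allows.

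Our contribution is the observation that the theorem of [6], in spite of its form, follows entirely from the second approach. Over the whole range of its hypotheses, its right-hand side is at least the number of parameters, and the classical argument is unaffected by the margin operator and the thresholds. We claim no novelty for that argument itself. It is written out in full, so that the proof relies on no external result.

Section 2 defines the model and its capacity measure. Section 3 states the results and compares the two proofs, and Section 4 concludes. The proofs are given in the appendix, where Section A.1 alone establishes the theorem of [6].

## 2 Multivariate linear model

The definitions of this section are those of [6], with lighter notation.

### 2.1 Class of functions

As in [6], the number of categories satisfies $Q \geqslant 3$, and $N \geqslant 1$ classifiers are combined. Each of them returns a point of the simplex $U_Q = \{u \in \mathbb{R}_+^Q : \sum_{l=1}^Q u_l = 1\}$. An input of the combiner is thus a vector $v = (v_{jl}) \in U_Q^N \subset \mathbb{R}^{NQ}$ made up of $N$ blocks of length $Q$. A parameter is a vector $\beta = (\beta_k)_{1 \leqslant k \leqslant Q} \in \mathbb{R}^{NQ^2}$, with $\beta_k = (\beta_{kjl})_{j,l} \in \mathbb{R}^{NQ}$. We write $[\![1, n]\!]$ for $\{1, \ldots, n\}$.

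**Definition 1 (Multivariate linear model)** *Let $V_{N,Q}$ be the set of vectors $\beta \in \mathbb{R}_+^{NQ^2}$ whose components sum to $Q$ and such that, for each $j$, the sum $\sum_{k=1}^Q \beta_{kjl}$ does not depend on $l$. The MLM is the class $\mathcal{G}_\beta = \{g_\beta : \beta \in V_{N,Q}\}$, where*

$$\forall v \in U_Q^N, \quad g_\beta(v) = \left(\beta_k^T v\right)_{1 \leqslant k \leqslant Q}.$$

### 2.2 Capacity measure

**Definition 2 ($\Delta$ operator)** *For a function $g$ with values in $\mathbb{R}^Q$ and $k \in [\![1, Q]\!]$, set*

$$(\Delta g)_k(v) = \frac12 \left( g_k(v) - \max_{l \neq k} g_l(v) \right).$$

**Definition 3 (Natarajan dimension with margin $\gamma$)** *Let $\gamma > 0$. A set of $n$ points $v_1, \ldots, v_n$ of $U_Q^N$ is $\gamma$-N-shattered by $\Delta\mathcal{G}_\beta$ if one can attach to each $v_i$ two distinct categories $k_i, l_i$ and a threshold $c_i \in \mathbb{R}$ so that, for every $\mathbf{y} \in \{-1, 1\}^n$, some $\beta \in V_{N,Q}$ satisfies*

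$$\forall i \in [\![1, n]\!], \quad \begin{cases} (\Delta g_\beta)_{k_i}(v_i) - c_i \geqslant \gamma & \text{if } y_i = 1 \\ (\Delta g_\beta)_{l_i}(v_i) + c_i \geqslant \gamma & \text{if } y_i = -1. \end{cases} \tag{1}$$

*The supremum of the cardinalities of these sets is denoted $\text{N-dim}(\Delta\mathcal{G}_\beta, \gamma)$.*

## 3 Capacity of the linear ensemble methods

### 3.1 Upper bound

**Theorem 1 (Capacity of the MLM)** *For every $\gamma > 0$,*

$$\text{N-dim}(\Delta\mathcal{G}_\beta, \gamma) \leqslant NQ^2. \tag{2}$$

*In particular,*

$$\forall \gamma \in \left(0, \tfrac12\right], \quad \text{N-dim}(\Delta\mathcal{G}_\beta, \gamma) \leqslant \binom{Q}{2} \frac{NQ}{4\gamma^2}. \tag{3}$$

Inequality (3) is Theorem 1 in [6], with the same constant and the same range for $N$, $Q$ and $\gamma$.

### 3.2 Exact value for small margins

Some of the $NQ^2$ parameters are redundant, since only differences of scores matter and the inputs lie in a subspace of dimension $N(Q-1)+1$. Once these redundancies are removed, the count is exact. This complement is not used in the proof of Theorem 1.

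**Proposition 1** *Let $D = (Q-1)\left(N(Q-1)+1\right)$. For every $\gamma > 0$,*

$$\text{N-dim}(\Delta\mathcal{G}_\beta, \gamma) \leqslant D.$$

*Furthermore, there exists $\gamma_0 > 0$, depending only on $N$ and $Q$, such that equality holds for all $\gamma \in (0, \gamma_0]$.*

The lower bound uses a perturbation of the same kind as in Proposition 1 of [9], carried out here inside $V_{N,Q}$ and with thresholds.

### 3.3 Discussion

The proof of (3) in [6] has four steps:

1. The pigeonhole principle extracts from a shattered set a subset whose points share the same pair of categories.
2. The Euclidean norm of $\beta$ is maximized over the polytope $V_{N,Q}$.
3. The Cauchy-Schwarz inequality then shows that all signed sums of the extracted points are long.
4. A second moment computation with Rademacher variables shows that one of these sums is short.

Section A.1 keeps only the immediate remark, also used in [6], that a margin is at most a difference of two scores. It replaces the four steps with a single linear combination of the resulting inequalities.

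The conclusion is also stronger, since it does not deteriorate as $\gamma$ goes to zero. For $N = 4$, $Q = 3$ and $\gamma = 0.1$, the right-hand side of (3) is $900$, that of (2) is $36$, and $D = 18$. Moreover, the proof of (2) uses neither the constraints defining $V_{N,Q}$ nor those defining $U_Q^N$, so that it applies to any set of parameters in $\mathbb{R}^{NQ^2}$ and any set of inputs in $\mathbb{R}^{NQ}$. It does require the number of parameters to be finite. It is therefore no substitute for the method of [5] in the case of an M-SVM with an infinite-dimensional feature space.

## 4 Conclusions and further research

The known bound on the margin Natarajan dimension of the MLM follows from a count of its parameters, and a more careful count gives the exact dimension for small margins. A natural next step would be to determine the largest admissible value of $\gamma_0$ in Proposition 1, and the way the dimension decreases beyond it.

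## A Proofs of the results

### A.1 Proof of Theorem 1

Let $\{v_1, \ldots, v_n\}$ be $\gamma$-N-shattered, with categories $k_i, l_i$ and thresholds $c_i$. Define $n$ linear forms on $\mathbb{R}^{NQ^2}$ by

$$L_i(\beta) = \tfrac12 \left(\beta_{k_i} - \beta_{l_i}\right)^T v_i.$$

A maximum is at least each of its terms, so $(\Delta g_\beta)_{k_i}(v_i) \leqslant L_i(\beta)$ and $(\Delta g_\beta)_{l_i}(v_i) \leqslant -L_i(\beta)$. By (1), for every $\mathbf{y} \in \{-1, 1\}^n$ there is thus a vector $\beta$ such that

$$\forall i \in [\![1, n]\!], \quad y_i \left( L_i(\beta) - c_i \right) \geqslant \gamma. \tag{4}$$

Suppose that $\sum_i a_i L_i = 0$ for some nonzero $a \in \mathbb{R}^n$. Changing $a$ into $-a$ if necessary, we may assume that $\sum_i a_i c_i \geqslant 0$. Choose $\mathbf{y}$ such that $a_i = |a_i| y_i$ for all $i$. Multiplying (4) by $|a_i|$ and summing over $i$ gives

$$0 < \gamma \sum_{i=1}^n |a_i| \leqslant \sum_{i=1}^n a_i \left( L_i(\beta) - c_i \right) = -\sum_{i=1}^n a_i c_i \leqslant 0,$$

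a contradiction. The forms $L_i$ are therefore linearly independent, so that $n \leqslant NQ^2$. This proves (2). Inequality (3) follows, because $Q \leqslant \binom{Q}{2}$ for $Q \geqslant 3$ and $4\gamma^2 \leqslant 1$ for $\gamma \in (0, \frac12]$. ■

### A.2 Proof of Proposition 1

Let $E$ be the linear span of $U_Q^N$. It consists of the vectors of $\mathbb{R}^{NQ}$ whose $N$ blocks have the same sum. Its dimension is thus $d = N(Q-1)+1$, and $D = (Q-1)d$. We proceed in three steps.

1. *Upper bound.* Let $(e_r)_{1 \leqslant r \leqslant d}$ be a basis of $E$. Each form $L_i$ of Section A.1 is a linear combination of the $D$ forms $\beta \mapsto (\beta_k - \beta_Q)^T e_r$, for $k \in [\![1, Q-1]\!]$ and $r \in [\![1, d]\!]$. Since the $L_i$ are linearly independent, $n \leqslant D$.

2. *Choice of $D$ points.* With $\delta$ the Kronecker symbol, set

   $$\beta^0_{kjl} = \frac{1 + \delta_{k,l}}{N(Q+1)}.$$

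   These components are positive and $\sum_k \beta^0_{kjl} = \frac1N$ for all $(j, l)$, so $\beta^0 \in V_{N,Q}$. Under $\beta^0$, the score of category $m$ at $v \in U_Q^N$ is $\frac{N + \sum_j v_{jm}}{N(Q+1)}$.

   For $k \in [\![1, Q-1]\!]$, let $O_k$ be the set of points of $U_Q^N$ at which the scores of $k$ and $Q$ both strictly exceed those of the remaining categories. The sets $O_k$ are pairwise disjoint and open in $U_Q^N$. The set $O_k$ contains the point $u$ defined by $u_{jl} = \frac12 (\delta_{k,l} + \delta_{Q,l})$. For every $v \in U_Q^N$, it therefore contains $(1 - \varepsilon) u + \varepsilon v$ for some $\varepsilon > 0$, so that $v$ lies in its span. Hence $O_k$ contains a basis $(v^{k,r})_{1 \leqslant r \leqslant d}$ of $E$.

   This gives $D$ distinct points. To $v^{k,r}$, we attach the categories $(k, Q)$ and the threshold

   $$c_{k,r} = \tfrac12 \left(\beta^0_k - \beta^0_Q\right)^T v^{k,r}.$$

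3. *Shattering.* Let $\mathbf{y} = (y_{k,r}) \in \{-1, 1\}^D$. For each $k \leqslant Q - 1$, the points $v^{k,r}$ are linearly independent, so we can fix $w_k \in \mathbb{R}^{NQ}$ such that $w_k^T v^{k,r} = y_{k,r}$ for all $r$. Set $w_Q = 0$, $\bar{w} = \frac1Q \sum_{m=1}^Q w_m$, and

   $$\forall m \in [\![1, Q]\!], \quad \beta_m = \beta^0_m + 2\gamma \left( w_m - \bar{w} \right).$$

   Since $\sum_m \beta_m = \sum_m \beta^0_m$, the vector $\beta$ satisfies the equality constraints of $V_{N,Q}$. For $\gamma = 0$, its components are positive, and at each point $v^{k,r}$ the scores of $k$ and $Q$ strictly exceed the remaining ones. There are finitely many such strict inequalities and finitely many vectors $\mathbf{y}$. Thus, there exists $\gamma_0 > 0$ such that they all persist for $\gamma \in (0, \gamma_0]$. For these values of $\gamma$, we have $\beta \in V_{N,Q}$ and

   $$(\Delta g_\beta)_k\left(v^{k,r}\right) = -(\Delta g_\beta)_Q\left(v^{k,r}\right) = \tfrac12 \left(\beta_k - \beta_Q\right)^T v^{k,r} = c_{k,r} + \gamma y_{k,r}.$$

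   Hence (1) holds, and the $D$ points are $\gamma$-N-shattered. ■
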